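# The Limits of Endogenous Learning in Dynamic Pricing with Finite Inventories

Claude

*Autonomous unpublished manuscript*

A seller has $C$ units of a perishable product in each of $T$ selling seasons of $S$ periods, and does not know the two parameters of the demand curve. Den Boer and Zwart (2015) showed that for fixed $C<S$, inventory-driven price changes reveal these parameters at a regret of $O(\log^2 T)$. We determine how far this effect reaches as $C$ and $S$ vary. We assume log-concave demand with an exponential tail (such as logit or exponential demand), nonnegative prices, a mild condition on the parameter set, and a ratio $C/S<1$ bounded away from zero.

The information produced by one optimally priced season turns out to have the same order as the gap between the fluid bound and the optimal revenue. We use this to find the long-run coefficient of $\log T$ in the minimax regret, up to factors independent of $C$ and $S$. Let $m$ be the smallest possible purchase probability at the monopoly price, and let $\pi=P(\mathrm{Bin}(S,m)>C)$. If $C/S$ is below $m$ by a fixed margin, the minimax regret is $\Theta(\log(ST))$ for all $T$. If $C/S$ is above $m$ by a fixed margin, it is $\Theta\big((S/\pi)\log(1+\pi\sqrt{T/S})\big)$ for all $T$. In that case no strategy beats the infinite-inventory rate $\sqrt{ST}$ during a number of seasons that is exponential in $S$.

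*Key words*: dynamic programming; demand learning; pricing; minimax regret

## 1. Introduction

### 1.1. Introduction and Motivation

A seller with unlimited stock who knows the demand curve charges one price forever. A seller who must learn the curve has to deviate from that price, and loses order $\sqrt n$ over $n$ customers. Finite inventories change this. The optimal price now responds to the remaining stock and time, so that pricing well also produces data at different prices. Den Boer and Zwart (2015) call this *endogenous learning*. They prove that a nearly myopic strategy has regret $O(\log^2T)$ over $T$ seasons, and that $\Omega(\log T)$ is unavoidable in one instance.

These bounds treat the inventory $C$ and the season length $S$ as constants. The guaranteed price dispersion behind the upper bound is exponentially small in $C$, and the constant in the lower bound is exponentially small in $S$. The bounds therefore do not tell a given firm whether it can count on endogenous learning.

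The simulations in that paper suggest that the answer depends strongly on $C$ and $S$. Regret rises quickly as $C$ approaches $S$. When $C=0.3S$, the price dispersion per season appears to grow only like $\log S$, which the authors offer as the reason why large systems need active experimentation. This paper determines the dependence on $C$ and $S$.

### 1.2. Contributions

We work under the assumptions of Section 2, which include $\alpha S\le C<S$ for a fixed $\alpha>0$. With $m$ and $\pi$ as in the abstract and $\delta>0$ fixed, the minimax regret has the following order, with constants independent of $C$, $S$ and $T$.

| Inventory | Minimax regret | Horizon |
|---|---|---|
| $C\le(m-\delta)S$ | $\log(ST)$ | all $T$ |
| $C=(m-x)S$, $x\ge S^{-1/2}$ | $\big(1+\frac{1}{x^2\log(2+x\sqrt S)}\big)\log T$ | large $T$ |
| $mS-\sqrt S\le C\le mS+\sqrt S$ | $S\log T$ | large $T$ |
| $C\ge mS$ | $(S/\pi)\log T$ | large $T$ |
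| $C\ge(m+\delta)S$ | $(S/\pi)\log\big(1+\pi\sqrt{T/S}\big)$ | all $T$ |

Corollary 1 makes "large $T$" explicit.

The last row is our main lower bound. It is of order $\sqrt{ST}$ for all $T\le S/\pi^2$, and $S/\pi^2\ge Se^{4\delta^2S}$. With ample stock, endogenous learning thus gives no improvement in order over any realistic horizon once seasons are moderately long.

The first row shows that slow growth of price dispersion need not be an obstacle. The information per season is indeed only of order $\log S$ there. Yet a strategy without exploration periods has regret $O(\log S)$ even in a single season, because a seller with scarce stock hardly needs the parameter that is slowly learned.

### 1.3. Literature

The closest work is den Boer and Zwart (2015), whose model we use. Square-root lower bounds for unlimited inventory are due to Broder and Rusmevichientong (2012) and Keskin and Zeevi (2014). From them we take the ideas of rotating the demand curve around an uninformative price and of charging price dispersion to the regret.

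For one long season with finite inventory, Besbes and Zeevi (2009), Wang et al. (2014), Chen et al. (2021) and Ao et al. (2026) establish a worst-case regret of square-root order, in some cases up to logarithms. Chen et al. obtain polylogarithmic regret for well-separated families, which exclude our two-parameter model. These worst-case results do not show how regret depends on the inventory level and the number of seasons. For example, the lower bound of Ao et al. uses a capacity that never binds.

With known demand and scarce stock, the gap to the fluid bound of Gallego and van Ryzin (1994) is $\Theta(\log S)$ by Jasin (2014) and Wang and Wang (2022). Theorem 1 extends this estimate through the critical inventory level and identifies the gap with Fisher information.

Several tools are borrowed. That a known target can be tracked at logarithmic cost goes back to Lai and Robbins (1979), and our implementation uses the redundancy of Bayes mixtures (Clarke and Barron 1990). Comparing regret with prediction error follows Russo and Van Roy (2016) and Foster et al. (2021). Lemma EC.2(i) is a Hellinger-process argument (Jacod and Shiryaev 2003). Inequality (EC.7) is a discrete Oleinik estimate of the kind studied by Brenier and Osher (1988).

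### 1.4. Organization

Section 2 describes the model and Section 3 states the results. Section 4 gives an example, and Section 5 discusses their scope. All proofs are in the e-companion.

**Notation.** $K$ and $\gamma$ denote positive constants that may change from line to line. They depend only on the primitives $h,B,\alpha$, and on $\delta$ where it appears. We write $f\lesssim g$ or $f=O(g)$ for a bound with such a constant, and $f\asymp g$ if $f\lesssim g\lesssim f$. Relative entropy is $\mathrm{KL}$, or $\mathrm{kl}$ for Bernoulli laws. The Hellinger distance is given by $H^2(P,P')=\sum(\sqrt P-\sqrt{P'})^2$.

## 2. Model Primitives

### 2.1. Model Formulation

Each season has $S$ periods and starts with $C$ units, where $\alpha S\le C<S$. Unsold units perish when the season ends. In every period with positive stock the seller posts a price $p\ge0$ and sells zero or one unit. A pricing strategy $\psi$ maps past prices and sales to the next price, and may depend on $C,S,T$.

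Within a season we count time backwards: in state $(c,\tau)$ there are $c$ units and $\tau$ periods left. We write $c_\tau$ for the stock with $\tau$ periods left, $N$ for the season's sales, and $\ell=C-N$ for the leftover.

### 2.2. Demand Distribution

Given the past, a sale at price $p$ has probability $d_\beta(p)=h(a-bp)$. The parameter $\beta=(a,b)$ is unknown and lies in a known rectangle $B=[a_l,a_u]\times[b_l,b_u]$, with $a_l<a_u$ and $0<b_l<b_u$.

The function $h:(-\infty,a_u]\to(0,1)$ is known. We assume that $g=\log h$ is concave and twice continuously differentiable, that $g'>0$, and that $g'$ and $g''$ are bounded. Logit demand qualifies, as does exponential demand with $a_u<0$.

Let $m_a$ be the purchase probability at the monopoly price, which maximizes $p\,d_\beta(p)$. It depends only on $a$ and increases with $a$. Put $m=m_{a_l}$, and take $\alpha\le m$ without loss of generality. We assume
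$$m_{a_u}\le h(a_l),\tag{1}$$
so that every candidate monopoly sales rate can be reached under every $\beta\in B$. Only Theorem 2 uses (1).

### 2.3. Full-information Optimal Solution

Let $z=h^{-1}$, $q_{\max}=h(a_u)$, and $r(q)=-qz(q)$ with $r(0)=0$. Sale probability $q$ is obtained at price $p_\beta(q)=(a-z(q))/b$ and earns $(aq+r(q))/b$.

Call a law $P$ of a season's sales sequence *admissible* if its conditional sale probabilities $q_\tau$ lie in $[0,q_{\max}]$ and vanish when $c_\tau=0$. Its revenue, multiplied by $b$, is
$$J_a(P)=E_P\sum_{\tau=1}^S\big(aq_\tau+r(q_\tau)\big).$$

For $v\le a_u$ let $\Psi(v)=\max_{0\le q\le q_{\max}}\{qv+r(q)\}$, with maximizer $Q(v)=\Psi'(v)$. Then $m_a=Q(a)$. The value function for maximizing $J_a$ vanishes if $c=0$ or $\tau=0$, and otherwise satisfies
$$V_a(c,\tau)=V_a(c,\tau-1)+\Psi(v_a(c,\tau)),\qquad v_a(c,\tau)=a-V_a(c,\tau-1)+V_a(c-1,\tau-1).$$
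With $v_a(0,\tau)=-\infty$ and $\Psi(-\infty)=Q(-\infty)=0$, this gives, for $c\ge1$,
$$v_a(c,1)=a,\qquad v_a(c,\tau+1)=v_a(c,\tau)-\Psi(v_a(c,\tau))+\Psi(v_a(c-1,\tau)).\tag{2}$$
The optimal sale probability is $q_a(c,\tau)=Q(v_a(c,\tau))\le m_a$, so the optimal price $p_\beta(q_a(c,\tau))$ is positive. The resulting law $P_a$, with expectation $E_a$, does not depend on $b$.

The fluid sales rate is $\bar q_a=\min\{m_a,C/S\}$, and the *fluid gap* is
$$G_a=S\big(a\bar q_a+r(\bar q_a)\big)-V_a(C,S).$$

### 2.4. Regret Measure

$\mathrm{Regret}_\beta(\psi,T)$ is $TV_a(C,S)/b$ minus the expected revenue of $\psi$ over $T$ seasons. The minimax regret is
$$\mathcal R(C,S,T)=\inf_\psi\sup_{\beta\in B}\mathrm{Regret}_\beta(\psi,T).$$

## 3. Main Result: the Reach of Endogenous Learning

Define $x_a=(m_a-C/S)^+$, $\pi_a=P(\mathrm{Bin}(S,m_a)>C)$, and
$$D_a=\begin{cases}\log(2+x_a\sqrt S)&\text{if }C<m_aS,\\ \pi_a&\text{if }C\ge m_aS.\end{cases}$$
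Note that $D_a$ is nondecreasing in $a$. We write $x,\pi,D$ for the values at $a=a_l$, and put
$$W=\min\{S,x^{-2}\},\qquad \kappa=1+W/D,\qquad \underline D=\min\{1,D\}.$$
Informally, an error $\theta$ in $a$ costs $W\theta^2$ per season, and each season supplies information $D$ about $a$.

### 3.1. Endogenous Learning

Let $I_\beta$ be the Fisher information matrix for $\beta$ of one season in which the prices optimal for $\beta$ are used.

**THEOREM 1.** *For all $\beta=(a,b)\in B$, we have $\lambda_{\min}(I_\beta)\asymp G_a\asymp D_a$.*

In its least informative direction, a season thus teaches as much as demand randomness costs a fully informed seller. For scarce stock this is order $\log S$. It is the Fisher-information counterpart of the growth seen in Figure 5 of den Boer and Zwart (2015).

### 3.2. Pricing Strategy

Our strategy first decides how fast to sell, and then finds the price that achieves this speed. Below, $\eta$ is the constant of Lemma EC.5(iii).

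> **Pricing strategy $\Phi$**
>
> *Initialization:* Put the uniform prior on $B$ and set $\hat a_1=a_l$. In season $k=1,2,\dots$:
>
> *Target:* Let $\mu_k$ be a median of $\hat a_1,\dots,\hat a_k$. If $x\ge S^{-1/2}$, $k>S^7$ and $|\hat a_k-\mu_k|>2\eta x$, set $a_k=\mu_k$. Otherwise set $a_k=\hat a_k$.
>
> *Pricing:* In state $(c,\tau)$ with $c\ge1$, post the price at which the current posterior mean of $d_\beta(p)$ equals $q_{a_k}(c,\tau)$.
>
> *Estimation:* Given the earlier seasons, let $P_k^{\beta'}$ be the law of the sales sequence that this pricing rule produces under $\beta'$. Let $(\hat a_{k+1},\hat b_{k+1})$ minimize $\mathrm{KL}(P_k^{\beta'}\|P_{a_k})$ over $\beta'\in B$.

The price exists by (1) and is unique. The strategy has no exploration periods and does not use $T$.

### 3.3. Upper Bound on the Regret

**THEOREM 2.** *For all $T\ge1$ and $\beta\in B$,*
$$\mathrm{Regret}_\beta(\Phi,T)\lesssim\kappa\log(ST)+\sqrt W\log S.$$

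The proof shows that the total error in tracking the target is $O(\log(ST))$. It then shows that accurate tracking is impossible without knowing $a$, to a degree measured by $D$.

### 3.4. Lower Bound on the Regret

**THEOREM 3.** *For all $T\ge1$,*
$$\mathcal R(C,S,T)\gtrsim\log(ST)+\frac WD\log\Big(1+\frac{TD\underline D}{W}\Big).$$

The key observation is that the information any strategy collects about a rotation of the demand curve is controlled by its regret plus the fluid gap.

**COROLLARY 1.**

*(i) If $\log T\ge3\log(S/\underline D)+(\log S)^{3/2}$, then $\mathcal R(C,S,T)\asymp\kappa\log T$.*

*(ii) If $C\le(m-\delta)S$, then $\mathcal R(C,S,T)\asymp\log(ST)$ for all $T\ge1$.*

*Proof.* In (i), $TD\underline D/W\ge T^{1/3}$ and $\sqrt W\le\kappa\sqrt D\lesssim\kappa\sqrt{\log S}$. In (ii), $W$ and $\kappa$ are bounded. Now apply Theorems 2 and 3. □

With ample stock we can also determine the whole transition from square-root to logarithmic regret.

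**THEOREM 4.** *If $(m+\delta)S\le C<S$, then for all $T\ge1$,*
$$\mathcal R(C,S,T)\asymp\frac S\pi\log\Big(1+\pi\sqrt{T/S}\Big).$$

**REMARK 1.** Suppose that a strategy has worst-case regret at most $A\log^2T$ for all $T\ge2$ in the setting of Theorem 4. Take $T=\lceil S/\pi^2\rceil$ and use $m^S\le\pi\le e^{-2\delta^2S}$. This gives $A\gtrsim e^{2\delta^2S}/S$. So neither a sharper analysis nor a different strategy can make the constant in such a guarantee polynomial in $S$.

## 4. Illustration

Den Boer and Zwart simulate logit demand with $(a,b)=(2,0.4)$. Take $B=[2,3]\times[0.3,0.5]$, so that $m=1/2$ and (1) holds.

- For $C=0.3S$, their scaling, the minimax regret is $\Theta(\log(ST))$.
- For $C=0.5S$, it is $\Theta(S\log T)$ for large $T$.
- For $C=0.7S$, it is $\Theta(\sqrt{ST})$ up to $T=S/\pi^2$. At $S=100$ we have $\pi\approx1.6\cdot10^{-5}$, so this threshold is about $4\cdot10^{11}$ seasons.

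## 5. Extensions and Limitations

The lower bounds remain valid when prices are confined to an interval that contains all optimal prices, as in den Boer and Zwart (2015). The benchmark is then unchanged and fewer strategies are available. The upper bounds are proved for prices in $[0,\infty)$, and $\Phi$ is not designed for computational efficiency.

We do not cover linear demand or $C/S\to0$. When $C/S\to m$, we claim matching bounds only for the horizons in Corollary 1(i).

---

# Proofs

Section EC.1 proves the theorems from the lemmas in Section EC.2. We use the following notation.

- $\rho_a(P)=V_a(C,S)-J_a(P)$ is $b$ times the regret of a season with law $P$.
- $\Lambda(q,y)=r(y)+r'(y)(q-y)-r(q)$, with $\Lambda(0,0)=0$.
- $\nu_y$ is the law of $S$ independent Bernoulli($y$) variables.
- $n_a(c,\tau)$ is the expected number of sales from state $(c,\tau)$ under the optimal policy.
- The *opening periods* are the first $\lceil C/2\rceil$ periods of each season.

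We freely use the chain rule for relative entropy, the Azuma–Hoeffding inequality, the bounds $\mathrm{TV}^2\le H^2\le\min\{\mathrm{KL},2\,\mathrm{TV}\}$ for the total variation distance $\mathrm{TV}$, and the variational inequality
$$E_Pf\le\mathrm{KL}(P\|P')+\log E_{P'}e^f.\tag{EC.1}$$

## EC.1. Proofs of Main Theorems

### Proof of Theorem 1

Lemma EC.3(iii) gives $G_a\lesssim D_a$. Lemma EC.3(ii) with $P=P_a$, and Lemma EC.6 with $y=\bar q_a$, give $G_a\gtrsim D_a$.

Since $h'^2/(h(1-h))\asymp h$, we have $\xi^{\top}I_\beta\xi\asymp E_a\sum_\tau q_\tau(\xi_0-\xi_1p_\tau)^2$, where the sum runs over periods with stock. Take $\xi=(p_\beta(\bar q_a),1)$. By Lemma EC.1(ii) and (iii), each term is $O((q_\tau-\bar q_a)^2)$, so $\lambda_{\min}(I_\beta)\lesssim G_a$ by Lemma EC.3(ii).

For any unit vector $\xi$, the quantity $\xi_0-\xi_1p_\tau$ is affine in $z(q_\tau)$, with a coefficient vector of norm $\asymp1$. Lemmas EC.1(iv) and EC.6 give $\xi^\top I_\beta\xi\gtrsim D_a$. □

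### Proof of Theorem 2

Fix $\beta$. Put $e_k=\mathrm{KL}(P_k^\beta\|P_{a_k})$ and $\rho_k=\rho_a(P_k^\beta)$. Both are determined by the first $k-1$ seasons. By Lemma EC.3(i), $e_k\asymp\rho_{a_k}(P_k^\beta)$.

**Step 1: Tracking error.** Target probabilities are at least $e^{-KS}$ by Lemma EC.4(i), so all posted prices are $O(S)$. Let $L_k(\beta')$ be the likelihood of the first $k$ seasons. By Lemma EC.1(ii), $\log L_k$ is Lipschitz with constant $O(kS^2)$. Hence the average $\bar L_k$ of $L_k$ over $B$ satisfies $\bar L_k\gtrsim(kS^2)^{-2}L_k(\beta)$.

Let $\omega_j$ be the sales sequence of season $j$. The pricing rule makes the posterior predictive probabilities equal to the targets, so $\bar L_k=\prod_{j\le k}P_{a_j}(\omega_j)$. With $X_j=\log(P_j^\beta(\omega_j)/P_{a_j}(\omega_j))$, we obtain on every path
$$\sum_{j\le k}X_j=\log\frac{L_k(\beta)}{\bar L_k}\lesssim\log(Sk).$$
Moreover $|X_j|\lesssim S^2$, and $X_j$ has conditional mean $e_j$. In particular,
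$$E\sum_{j\le k}e_j\lesssim\log(Sk).\tag{EC.2}$$

**Step 2: Estimation error.** Condition on the first $k-1$ seasons. Let $\hat\beta=(\hat a_{k+1},\hat b_{k+1})$ and $\theta=\|\hat\beta-\beta\|$. Both $P_k^\beta$ and $P_k^{\hat\beta}$ have relative entropy at most $e_k$ with respect to $P_{a_k}$. Write $q_\tau=q_{a_k}(c_\tau,\tau)$, and let $p_\tau$ be the price prescribed by $\Phi$. Lemma EC.2(i) gives
$$E_{a_k}\min\Big\{1,\sum_{\tau:c_\tau>0}\big[(d_\beta(p_\tau)-q_\tau)^2+(d_{\hat\beta}(p_\tau)-q_\tau)^2\big]\Big\}\lesssim e_k.$$

Let $q_0$ and $Z_0$ be as in Lemma EC.6. If $q_\tau\ge q_0$, Lemma EC.1(iii) shows that the bracket is $\gtrsim(p_\beta(q_\tau)-p_{\hat\beta}(q_\tau))^2$. This difference is affine in $z(q_\tau)$, with a coefficient vector of norm $\asymp\theta$. By Lemma EC.1(iv), the sum is $\gtrsim\theta^2Z_0(y)$ for some $y$ that does not depend on the sales in season $k$.

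With $\bar D=\max\{1,D_{a_k}\}$ we have $\min\{1,\theta^2Z_0\}\ge\min\{\theta^2,1/\bar D\}\min\{Z_0,\bar D\}$. Since $\theta$ is bounded and $D_{a_k}\ge D$, Lemma EC.6 yields
$$\min\{1,D(\hat a_{k+1}-a)^2\}\lesssim e_k.\tag{EC.3}$$
We set $e_0=1$, so that this also holds for $k=0$.

**Step 3: The case $x<S^{-1/2}$.** Here $W=S$ and $D\le\log3$. Lemma EC.5(iii) and (EC.3) give $\rho_k\lesssim e_k+(W/D)e_{k-1}$. Summing and applying (EC.2) proves the theorem in this case.

**Step 4: The case $x\ge S^{-1/2}$.** Here $W=x^{-2}$ and $D\ge1$. For $k\le S^7$, Lemma EC.5(iii) and (EC.3) give
$$\rho_k\lesssim\sqrt W e_k+\min\{W(\hat a_k-a)^2,\sqrt W\}\lesssim(\sqrt W+W/D)(e_k+e_{k-1}).$$
These seasons contribute $O((\sqrt W+W/D)\log S)$.

Let $k>S^7$, and suppose first that $|\mu_k-a|\le\eta x$. The target rule then ensures $|a_k-a|\le\min\{3\eta x,|\hat a_k-a|\}$. Hence
$$\rho_k\lesssim e_k+\min\{1,W(\hat a_k-a)^2\}\lesssim e_k+\kappa e_{k-1},$$
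and these terms contribute $O(\kappa\log(ST))$.

If $|\mu_k-a|>\eta x$, at least half of $\hat a_1,\dots,\hat a_k$ have error above $\eta x$. Then (EC.3) forces $\sum_{1\le j<k}e_j\gtrsim k/S$. Apart from finitely many pairs $(S,k)$, Step 1 now implies $\sum_{1\le j<k}(e_j-X_j)\gtrsim k/S$. By Azuma–Hoeffding this event has probability $O(e^{-\gamma k/S^6})$. Since $\rho_k\lesssim S$ always, its total contribution is $O(S^7e^{-\gamma S})=O(1)$. □

### Proof of Theorem 3

Fix a strategy, and let $R$ be its worst-case regret over $T$ seasons.

**Step 1: $R\gtrsim\log(ST)$.** Fix $a$. Consider an opening period that is the $t$-th period overall. Let $\varepsilon=\zeta/\sqrt t$ with $\zeta$ a small constant, and compare $\beta=(a,b)$ with $\beta'=(a,b+\varepsilon)$. By Lemma EC.1(ii), the laws of the preceding history have relative entropy $O(\zeta^2)$. They therefore share a common part of mass at least $1/2$.

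Given the history, both parameters have the same optimal sale probability $y=q_a(c,\tau)$, and $y\gtrsim1$ by Lemma EC.4(iv). For any price $p$, Lemma EC.1(iii) gives
$$|d_\beta(p)-y|+|d_{\beta'}(p)-y|\gtrsim|p_\beta(y)-p_{\beta'}(y)|\gtrsim\varepsilon.$$
So in the decomposition of Lemma EC.3(i), the two expected losses in this period sum to $\gtrsim1/t$. Now average over $b\in[b_l,b_u-\varepsilon]$. The sum of $1/t$ over all opening periods is $\gtrsim\log(ST)$, which proves the claim.

Let $K_0$ be a large constant, to be fixed last. If $W<K_0D$, the second term in the theorem is at most $K_0\log(1+T/K_0)$, and we are done. Assume from now on that $W\ge K_0D$.

**Step 2: A curve of parameters that are hard to distinguish.** Define $\beta(a)=(a,b(a))$ by
$$b(a_l)=b_l,\qquad b'(a)=1/\bar p(a),\qquad \bar p(a)=(a-z(\bar q_a))/b(a).$$
The curve stays in $B$ for $a-a_l\le\theta_0$, a positive constant. The fluid price $\bar p$ is Lipschitz and $\asymp1$, and it is constant if $C\le mS$. Put $\chi=\mathbf 1_{C>mS}$, so that $\chi S\le W$.

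At price $p$, the arguments of $h$ under $\beta(a)$ and $\beta(a+\varepsilon)$ differ by $\int_a^{a+\varepsilon}(1-p/\bar p(s))\,ds$. This is $O(\varepsilon(|p-\bar p(a)|+\chi\varepsilon))$. Lemma EC.1(ii) and (iii) give
$$\mathrm{kl}\big(d_{\beta(a)}(p),d_{\beta(a+\varepsilon)}(p)\big)\lesssim\varepsilon^2\big[(d_{\beta(a)}(p)-\bar q_a)^2+\chi\varepsilon^2\big].\tag{EC.4}$$
Suppose that a pricing rule for one season produces laws $P$ and $P'$ under these two parameters. By Lemma EC.3(ii) and (iii),
$$\mathrm{KL}(P\|P')\lesssim\varepsilon^2\big[D_a+\rho_a(P)+W\varepsilon^2\big].\tag{EC.5}$$
Hence the laws of the first $k$ seasons have relative entropy
$$O\big(\varepsilon^2[kD_a+R+kW\varepsilon^2]\big).\tag{EC.6}$$
This step does not use $W\ge K_0D$.

**Step 3: The optimal laws are far apart.** We find $0<w_1<w\le\theta_0$ with the following properties.

- (a) $w_1^{-2}\lesssim W/\underline D$.
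- (b) $D_a\lesssim D$ for $a\in[a_l,a_l+w]$.
- (c) $H(P_a,P_{a'})\gtrsim w\sqrt W$ whenever $a$ lies in the first and $a'$ in the last segment of length $w_1$ of this interval.

Put $s=(C-mS)/\sqrt S$, and let $M$ be a large constant.

*Case 1: $s>M$.* Here $W=S>M^2$ and $D=\pi\le e^{-2s^2}$. Take $w=1/(s\sqrt S)$ and $w_1=w/3$. Then (a) holds, and (b) follows from Lemma EC.1(v).

On the interval, Lemma EC.3(ii) and Cauchy–Schwarz give $|E_aN-Sm_a|\lesssim\sqrt{SG_a}\lesssim\sqrt Se^{-s^2}$. For large $M$ it follows that $E_{a'}N-E_aN\gtrsim\sqrt S/s$. Lemmas EC.4(ii) and EC.2(ii) yield $H(P_a,P_{a'})\gtrsim1/s=w\sqrt W$.

*Case 2: $s\le M$.* Here $D\gtrsim1$. For $C\ge mS$ this follows from the central limit theorem if $S$ is large, and from $\pi\ge m^S$ otherwise. Thus $W$ is as large as we wish when $K_0$ is large.

Take $w_1=W^{-1/2}$ and $w=M'w_1$, with $M'$ a large constant. Then (a) holds. On the interval $x_a\lesssim W^{-1/2}$, so $D_a\lesssim\log(2+\sqrt{S/W})\lesssim D$, which is (b).

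On the first segment, Lemma EC.5(ii) with $\sigma=\lceil W\rceil$ gives $P_a(\ell\ge\sqrt W)\ge\gamma_1$, where $\gamma_1$ does not depend on $M'$. On the last segment, $x_{a'}\sqrt W\ge\gamma(M'-1)-M$. For large $M'$, Lemma EC.5(i) then gives $P_{a'}(\ell\ge\sqrt W)\le\gamma_1/2$. This proves (c).

**Step 4: Regret in season $k$.** Let $\rho_k(a)$ be the expectation of $\rho_a$ for season $k$ under $\beta(a)$. Put
$$\varepsilon=\zeta\,(kD+R+W/\underline D)^{-1/2},$$
with $\zeta$ a small constant. Then $\varepsilon\le w_1$ and $W\varepsilon^2\le D$. Let $a_l\le a\le a_l+w-\varepsilon$. By (EC.6) and (b), the laws of the history before season $k$ under $\beta(a)$ and $\beta(a+\varepsilon)$ share a common part of mass at least $1/2$.

Fix such a history, and let $P,P'$ be the two conditional laws of season $k$. The triangle inequality, Lemma EC.3(i) and (EC.5) give
$$H^2(P_a,P_{a+\varepsilon})\lesssim\rho_a(P)+\rho_{a+\varepsilon}(P')+D\varepsilon^2.$$
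Integrating over the common part yields
$$H^2(P_a,P_{a+\varepsilon})\lesssim\rho_k(a)+\rho_k(a+\varepsilon)+D\varepsilon^2.$$

Every progression of step $\varepsilon$ that starts in $[a_l,a_l+\varepsilon)$ runs from the first segment to the last. Apply (c) and the triangle inequality to each progression, and integrate over its starting point. This gives
$$\int_{a_l}^{a_l+w-\varepsilon}H(P_a,P_{a+\varepsilon})\,da\gtrsim\varepsilon w\sqrt W.$$
By Cauchy–Schwarz,
$$W\varepsilon^2\lesssim\frac1w\int_{a_l}^{a_l+w}\rho_k(a)\,da+D\varepsilon^2.$$
For large $K_0$ the last term is absorbed by the left side.

**Step 5: Summation.** Summing over $k$ gives
$$R\gtrsim\sum_{k=1}^T\frac W{kD+R+W/\underline D}\gtrsim\frac WD\log\Big(1+\frac{TD}{R+W/\underline D}\Big).$$
Put $\xi=RD/W$ and $y=TD\underline D/W$. Then $\xi\gtrsim\log(1+y/(1+\xi))\ge\log(1+y)-\xi$. Hence $\xi\gtrsim\log(1+y)$. □

### Proof of Theorem 4

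Here $W=S$ and $D=\pi\le e^{-2\delta^2S}$. The claimed order is $\sqrt{ST}$ for $T\le S/\pi^2$, and $(S/\pi)\log(1+T\pi^2/S)$ otherwise.

**Step 1: Lower bound.** Theorem 3 covers $T>S/\pi^2$. It also covers bounded $S$, since $S/\pi^2$ is then bounded. So let $S$ be large and $T\le S/\pi^2$. We may assume that the worst-case regret satisfies $R\le\sqrt{ST}$.

Compare $\beta(a_l)$ with $\beta(a_l+\varepsilon)$, where $\varepsilon=\zeta(ST)^{-1/4}$ and $\zeta$ is small. Since $T\pi\le\sqrt{ST}$, the laws of the entire history share mass at least $1/2$ by (EC.6).

In the first $\lceil\delta S/2\rceil$ periods of a season, $c\ge(m+\delta/2)S$. For $a\in[a_l,a_l+\varepsilon]$ we have $m_a\le m+\delta/4$. Apply Lemma EC.3(ii) and (iii) at state $(c-1,\tau-1)$, followed by Cauchy–Schwarz. This gives
$$m_a(\tau-1)-n_a(c-1,\tau-1)\lesssim\sqrt Se^{-\gamma S}.$$
Since $n_a(c,\tau-1)\le m_a(\tau-1)$, Lemma EC.4(ii) shows that $\partial_av_a(c,\tau)\ge1/2$. The two optimal sale probabilities in this state therefore differ by at least $\gamma\varepsilon$.

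For a given price, let $f$ and $f'$ be the distances between the actual and optimal sale probabilities under the two parameters. By (EC.4) and Lemma EC.4(iv),
$$\gamma\varepsilon\le f+f'+K\varepsilon\,(f+S^{-1/2}+\varepsilon).$$
Thus $f+f'\gtrsim\varepsilon$. There are at least $\delta ST/2$ such periods, so Lemma EC.3(i) gives $R\gtrsim ST\varepsilon^2\asymp\sqrt{ST}$.

**Step 2: Upper bound for $T\le S/\pi^2$.** Suppose that we have $L$ independent observations at each of two bounded prices that differ by $\gtrsim1$. The map from $\beta$ to the two sale probabilities is bi-Lipschitz. A least-squares fit over $B$ to the two observed frequencies therefore has mean squared error $O(1/L)$.

A *test of size $L$* starts with a season. It posts price 1 in $L$ opening periods and then price 2 in $L$ opening periods. In the other periods it uses the prices optimal for an arbitrary point of $B$. A test lasts $O(L)$ periods, each of which loses $O(1)$ by Lemma EC.4(iv) and (v).

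Run one test of size $L=\lceil\sqrt{ST}\rceil$, and then price optimally for the estimate. By Lemma EC.4(v), the regret is $O(L+ST/L)=O(\sqrt{ST})$.

**Step 3: Upper bound for $T>S/\pi^2$.** Let $L_j=2^j\lceil S/\pi\rceil$. Since $L_j\ge S$, tests of these sizes can be rounded up to whole seasons and still cost $O(L_j)$. Obtain $\hat\beta_0$ from a test of size $L_0$.

Epoch $j\ge1$ uses the prices optimal for $\hat\beta_{j-1}$ during $\lceil K_1L_j/\pi\rceil$ seasons, with $K_1$ a large constant. If the states $(1,2)$ and $(1,1)$ are each visited at least $L_j$ times, compute $\hat\beta_j$ from the first $L_j$ visits to each. Otherwise compute it from a new test of size $L_j$.

The prices in these two states are bounded and separated, because $v_a(1,1)-v_a(1,2)=\Psi(a)\asymp1$. The outcomes of successive visits to a state form an initial segment of an i.i.d. sequence. Hence $E\|\hat\beta_j-\beta\|^2\lesssim1/L_j$. By Lemma EC.4(v), epoch $j$ costs $O(S/\pi)$, apart from a possible test.

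If $\|\hat\beta_{j-1}-\beta\|\le S^{-2}$, Lemma EC.7 shows that each season visits both states with probability $\gtrsim\pi$. For large $K_1$, Chebyshev's inequality then bounds the probability of a test by $O(1/L_j)$. The opposite event has probability $O(S^4/L_j)$. The expected cost of the test is therefore $O(S^4)=O(S/\pi)$.

There are $O(\log(1+T\pi^2/S))$ epochs, which proves the bound. □

## EC.2. Auxiliary Lemmas

**LEMMA EC.1.** *Fix $y_0>0$, on which the constants may depend.*

*(i) $Q'\asymp Q$. For $0\le q\le q_{\max}$ and $0<y\le q_{\max}$, we have $\Lambda(q,y)\asymp\mathrm{kl}(q,y)$ and $2(q-y)^2\le\mathrm{kl}(q,y)\lesssim(q-y)^2/y$.*

*(ii) $\mathrm{kl}(h(s),h(s'))\lesssim\max\{h(s),h(s')\}(s-s')^2$ and $d_\beta(p)\lesssim e^{-\gamma p}$. The gradients in $\beta$ of $\log d_\beta(p)$ and $\log(1-d_\beta(p))$ are $O(1+p)$.*

*(iii) $\min\{1,|p-p_\beta(y)|\}\lesssim|d_\beta(p)-y|$ for $p\ge0$ and $y\in[y_0,q_{\max}]$.*

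*(iv) For each $\xi\in\mathbb R^2$ there is a $y\in[y_0,q_{\max}]$ such that $|\xi_0+\xi_1z(q)|\gtrsim\|\xi\|\,|q-y|$ for all $q\in[y_0,q_{\max}]$.*

*(v) $0\le\partial_y\log\nu_y(N>C)\lesssim\sqrt S+(C-Sy)^+$ for $y\in[y_0,q_{\max}]$.*

**LEMMA EC.2.** *Let $P,P'$ be laws on $\{0,1\}^S$ with conditional sale probabilities $q_\tau,q'_\tau$.*

*(i) $E_{P'}\min\{1,\sum_\tau(q_\tau-q'_\tau)^2\}\le10\,\mathrm{KL}(P\|P')$.*

*(ii) If $N$ has variance at most $S/4$ under both laws and its means differ by $\Delta$, then $H^2(P,P')\ge\Delta^2/(S+\Delta^2)$.*

**LEMMA EC.3.** *Let $P$ be admissible.*

*(i) $\rho_a(P)=E_P\sum_\tau\Lambda(q_\tau,q_a(c_\tau,\tau))\asymp\mathrm{KL}(P\|P_a)$.*

*(ii) $G_a+\rho_a(P)\asymp x_aE_P\ell+E_P\sum_\tau(q_\tau-\bar q_a)^2$.*

*(iii) $G_a\lesssim D_a$.*

*The same holds with $(C,S)$ replaced by any state $(c,\tau)$ with $c\ge\alpha\tau/2$.*

**LEMMA EC.4.** *Run the optimal policy for $a$ from state $(c,\tau)$, with $c\ge1$.*

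*(i) $q_a(c,\tau)$ is nondecreasing in $c$ and $a$, nonincreasing in $\tau$, and lies in $[e^{-K\tau},m_a]$.*

*(ii) $\partial_av_a(c,\tau)=1-n_a(c,\tau-1)+n_a(c-1,\tau-1)\in[0,1]$. The remaining sales $N$ satisfy $\log Ee^{s(N-EN)}\le s^2\tau/8$ for all real $s$.*

*(iii) $P(|q_\sigma-q_a(c,\tau)|\ge y/\sqrt\sigma)\lesssim e^{-\gamma y^2}$ for $1\le\sigma\le\tau$ and $y\ge0$. Also $n_a(c,\tau)=\tau q_a(c,\tau)+O(\sqrt\tau)$.*

*(iv) If $c\ge\alpha\tau/2$, then $n_a(c,\tau)=\min\{c,m_a\tau\}+O(\sqrt\tau)$, $q_a(c,\tau)=\min\{c/\tau,m_a\}+O(\tau^{-1/2})$, and $q_a(c,\tau)\gtrsim1$.*

*(v) The price $p$ that is optimal for $\hat\beta\in B$ satisfies $\Lambda(d_\beta(p),q_a(c,\tau))\lesssim\|\hat\beta-\beta\|^2$.*

**LEMMA EC.5.**

*(i) If $x_a>0$, then $P_a(\ell\ge y/x_a)\lesssim e^{-\gamma y}$ for all $y\ge0$.*

*(ii) Fix $A>0$. If $\sigma\le S$ is a sufficiently large integer and $x_a\le A/\sqrt\sigma$, then $P_a(\ell\ge\sqrt\sigma)\gtrsim1$. The constants depend on $A$.*

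*(iii) There is a constant $\eta>0$ such that, for admissible $P$, $a,a'\in[a_l,a_u]$ and $\theta=a-a'$,*
$$\rho_a(P)\lesssim\rho_{a'}(P)+\begin{cases}S\theta^2&\text{always},\\ \theta^2/x^2&\text{if }x>0,\ |\theta|\le3\eta x,\\ (|\theta|/x)(1+\rho_{a'}(P))&\text{if }x>0.\end{cases}$$

**LEMMA EC.6.** *There is a constant $q_0\in(0,\alpha]$ such that, for all $a$ and all $y\in[q_0,q_{\max}]$, the variable $Z_0(y)=\sum_\tau(q_\tau-y)^2\mathbf 1_{q_\tau\ge q_0}$ satisfies*
$$E_a\min\{Z_0(y),\max\{1,D_a\}\}\gtrsim D_a.$$

**LEMMA EC.7.** *Let $C\ge(m+\delta)S$, and let $\beta,\hat\beta\in B$ satisfy $\|\hat\beta-\beta\|\le S^{-2}$. Under $\beta$, a season priced optimally for $\hat\beta$ visits both $(1,2)$ and $(1,1)$ with probability $\gtrsim\pi$.*

### Proof of Lemma EC.1

Concavity of $g$ gives $g'\ge g'(a_u)$, so $g'\asymp1$.

(i) We have $-r'(q)=z(q)+1/g'(z(q))$ and $-r''(q)=(1-g''/g'^2)/(qg')\asymp1/q$. As $Q$ inverts $-r'$, we get $Q'\asymp Q$. Both $\Lambda(\cdot,y)$ and $\mathrm{kl}(\cdot,y)$ vanish to first order at $y$, and both have second derivative $\asymp1/q$. The last two bounds are the Pinsker and chi-square inequalities.

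(ii) This follows from $g'\asymp1$ and $\mathrm{kl}(q,y)\lesssim|q-y|\,|\log(q/y)|\le\max\{q,y\}\log^2(q/y)$.

(iii) The claim is immediate if $d_\beta(p)<y_0/2$. Otherwise use that $z$ is Lipschitz on $[y_0/2,q_{\max}]$.

(iv) Let $y$ minimize $|\xi_0+\xi_1z(\cdot)|$ on the interval. Then $|\xi_0+\xi_1z(q)|\ge|\xi_1||z(q)-z(y)|$. This suffices unless $|\xi_1|$ is a small fraction of $|\xi_0|$, in which case the left side is $\gtrsim\|\xi\|$.

(v) The derivative equals $E[N-Sy\mid N>C]/(y(1-y))$. For $C\le\lfloor Sy\rfloor-1$ the conditioning event has probability at least $1/2$, so the numerator is $O(\sqrt S)$. For larger $C$, use that $E[N-C\mid N>C]$ is nonincreasing in $C$, since the binomial law is log-concave. □

### Proof of Lemma EC.2

(i) We may assume $P\ll P'$. Let $Y=\sqrt{dP/dP'}$ and $X=\frac12\sum(q_\tau-q'_\tau)^2$, and take expectations under $P'$. Since $\sqrt{qq'}+\sqrt{(1-q)(1-q')}\le e^{-(q-q')^2/2}$, successive conditioning gives $E[Ye^X]\le1$. Hence $E[YX]\le1-EY=H^2/2$. Therefore
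$$E\min\{1,X\}\le2E[YX]+P'(Y<1/2)\le H^2+4E(1-Y)^2=5H^2.$$

(ii) Let $\mu$ be the midpoint of the two means. By Cauchy–Schwarz, $\Delta^2\le H^2\sum(N-\mu)^2(\sqrt P+\sqrt{P'})^2\le H^2(S+\Delta^2)$. □

### Proof of Lemma EC.3

(i) With $v=v_a(c,\tau)$, choosing $q$ loses $\Psi(v)-qv-r(q)=\Lambda(q,Q(v))$ in the Bellman equation. Sum over the season and apply Lemma EC.1(i).

(ii) Let $\lambda=a+r'(\bar q_a)$, so that $\lambda\asymp x_a$. We have
$$aq+r(q)=a\bar q_a+r(\bar q_a)+\lambda(q-\bar q_a)-\Lambda(q,\bar q_a).$$
Either $\lambda=0$ or $S\bar q_a=C$. Summation therefore gives $G_a+\rho_a(P)=\lambda E_P\ell+E_P\sum\Lambda(q_\tau,\bar q_a)$. Now use Lemma EC.1(i).

(iii) Let $P$ be $\nu_{m_a}$ conditioned on $N\le C$. Its sale probability in state $(c,\tau)$ is
$$m_a\,\frac{P(\mathrm{Bin}(\tau-1,m_a)\le c-1)}{P(\mathrm{Bin}(\tau,m_a)\le c)}\le m_a,$$
so $P$ is admissible. By (ii), $G_a\lesssim x_aE_P\ell+\mathrm{KL}(P\|\nu_{\bar q_a})$.

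If $C\ge m_aS$, the right side equals $-\log(1-\pi_a)$. This is $O(\pi_a)$ because $\pi_a\le1/2$.

Otherwise $dP/d\nu_{\bar q_a}=e^{-t\ell}\mathbf 1_{\ell\ge0}/A$, where $t\asymp x_a$ is the difference between the log-odds of $m_a$ and $\bar q_a$, and $A$ is a normalizing constant. Thus $tE_P\ell+\mathrm{KL}(P\|\nu_{\bar q_a})=-\log A$. By the local limit theorem,
$$A=\sum_{j\ge0}e^{-tj}\nu_{\bar q_a}(N=C-j)\gtrsim\frac1{1+x_a\sqrt S},$$
which proves the claim. □

### Proof of Lemma EC.4

(i) Both $\Psi$ and $v\mapsto v-\Psi(v)$ are increasing. Induction in (2) gives monotonicity in $c$ and $a$, and hence in $\tau$. Also $a-\tau\Psi(a)\le v_a(c,\tau)\le a$, and $\log Q$ is Lipschitz.

(ii) $\partial_aV_a$ and $n_a$ satisfy the same recursion, which gives the identity. Differentiating (2) gives
$$\partial_av_a(c,\tau+1)=(1-q_a(c,\tau))\,\partial_av_a(c,\tau)+q_a(c-1,\tau)\,\partial_av_a(c-1,\tau),$$
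where the last term is absent for $c=1$. The weights sum to at most one, so the derivative stays in $[0,1]$. By the identity, the two possible values of each increment of the Doob martingale of $N$ differ by at most one. Hoeffding's lemma gives the last claim.

(iii) Put $u(c,\tau)=\Psi(v_a(c,\tau))$, $\Delta(c,\tau)=u(c,\tau)-u(c-1,\tau)\ge0$, and $\Delta_\tau=\sup_c\Delta(c,\tau)$. We first show
$$\Delta_\tau\lesssim1/\tau.\tag{EC.7}$$
Choose $\gamma$ with $Q'\ge\gamma Q$ and $e^{-\gamma\Psi(a_u)}\ge q_{\max}$. Write $v=v_a(c,\tau)$, $v^-=v_a(c-1,\tau)$ and $\Delta=\Delta(c,\tau)$. By (2),
$$\begin{aligned}\Delta(c,\tau+1)&\le[\Psi(v-\Delta)-\Psi(v-\Delta_\tau)]+[\Psi(v-\Delta_\tau)-\Psi(v^--\Delta_\tau)]\\&\le q_{\max}(\Delta_\tau-\Delta)+e^{-\gamma\Delta_\tau}\Delta\ \le\ \Delta_\tau e^{-\gamma\Delta_\tau}.\end{aligned}$$
So $1/\Delta_{\tau+1}\ge1/\Delta_\tau+\gamma$, which proves (EC.7).

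Under the optimal policy, $u$ moves from $\Psi(v-\Delta)$ in state $(c,\tau+1)$ to either $\Psi(v)$ or $\Psi(v)-\Delta$. The latter has probability $Q(v-\Delta)$. The step is therefore $O(1/\tau)$, and its mean is
$$\Psi(v)-\Psi(v-\Delta)-Q(v-\Delta)\Delta=O(1/\tau^2).$$
After a stock-out $u$ stays at zero. Azuma–Hoeffding gives the stated tail bound for $u$.

The sale probability is a Lipschitz function of $u$, with derivative $Q'/Q$. It therefore satisfies the same tail bound, and it also moves by $O(1/\tau)$ per period. Summing $Eq_\sigma=q_a(c,\tau)+O(\sigma^{-1/2})$ over $\sigma$ gives the formula for $n_a$.

(iv) Let $y=(m_a-c/\tau)^+$, and apply Lemma EC.3(ii) and (iii) at $(c,\tau)$. If $y\sqrt\tau\ge1$, the expected leftover is $\lesssim y^{-1}\log(2+y\sqrt\tau)\lesssim\sqrt\tau$. Otherwise the fluid gap is $O(1)$, and Cauchy–Schwarz gives the formula for $n_a$. The formula for $q_a$ now follows from (iii). It implies $q_a\gtrsim1$ for large $\tau$, and (i) covers bounded $\tau$.

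(v) The map $z\circ Q$ has derivative $(1-g''/g'^2)^{-1}\le1$. By (ii), $z(q_a(c,\tau))$ is within $|a-\hat a|$ of $z(q_{\hat a}(c,\tau))=\hat a-\hat bp$. It is thus within $O((1+p)\|\hat\beta-\beta\|)$ of $a-bp$. Both sale probabilities are $O(e^{-\gamma p})$, so Lemma EC.1(i) and (ii) give the claim. □

### Proof of Lemma EC.5

(i) We may assume that $y$ is large. Let $\sigma=\min\{S,\lceil y/x_a^2\rceil\}$. If $\sigma=S$, then $c_\sigma=C\le m_a\sigma$. Otherwise Lemma EC.4(iv) shows that $c_\sigma>m_a\sigma$ implies
$$q_\sigma-q_a(C,S)\ge x_a-K/\sqrt\sigma\ge(\sqrt y-K)/\sqrt\sigma.$$
This has probability $O(e^{-\gamma y})$ by Lemma EC.4(iii).

The expected leftover $c-n_a(c,\sigma)$ is nondecreasing in $c$ by Lemma EC.4(ii). On $\{c_\sigma\le m_a\sigma\}$ it is therefore $O(\sqrt\sigma)$ by Lemma EC.4(iv). Since $y/x_a\ge\sqrt{y\sigma/2}$, the sub-Gaussian bound in Lemma EC.4(ii) completes the proof.

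(ii) By Lemma EC.4(iii) and (iv), $q_\sigma\ge m_a-K/\sqrt\sigma$ with probability at least $1/2$. On this event $c_\sigma\ge n_a(c_\sigma,\sigma)\ge m_a\sigma-K'\sqrt\sigma$. The remaining sales are stochastically dominated by $\mathrm{Bin}(\sigma,m_a)$. By the central limit theorem, they are at most $m_a\sigma-(K'+1)\sqrt\sigma$ with probability $\gtrsim1$.

(iii) We have $J_a(P)=J_{a'}(P)+\theta E_PN$ and $V_a(C,S)\le V_{a'}(C,S)+\theta E_aN$. Hence
$$\rho_a(P)\le\rho_{a'}(P)+\theta(E_P\ell-E_a\ell).\tag{EC.8}$$
Choose $K_2$ with $\mathrm{KL}(P\|P_a)\le K_2\rho_a(P)$, and apply (EC.1) to $f=2K_2\theta(\ell-E_a\ell)$. This gives
$$\rho_a(P)\le2\rho_{a'}(P)+K_2^{-1}\log E_ae^{2K_2\theta(\ell-E_a\ell)}.$$
The first bound follows from Lemma EC.4(ii). Since $x_a\ge x$, part (i) shows that $x\ell$ has a uniformly exponential tail under $P_a$. The logarithm is thus $O(\theta^2/x^2)$ when $|\theta|/x$ is small, which is the second bound.

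Finally, (i) gives $E_a\ell\lesssim1/x$. Applying (EC.1) with reference law $P_{a'}$ and $f=\gamma x\ell$ gives $E_P\ell\lesssim(1+\rho_{a'}(P))/x$. Insert both in (EC.8). □

### Proof of Lemma EC.6

Choose $\tau_0\ge2$ so that $|q_{\tau+1}-q_\tau|\le m/4$ on every path for $\tau\ge\tau_0$. This is possible by the proof of Lemma EC.4(iii). Then choose $q_0\le\alpha/4$ such that $q_a(1,\tau_0)\ge q_0$ and $q_a(C,S)\ge2q_0$ for all $a,C,S$.

If $S$ is bounded, the path visits $(1,2)$ and $(1,1)$ with probability $\gtrsim1$. The sale probabilities in these states are at least $q_0$ and differ by $\gtrsim1$, which proves the claim. So let $S$ be large.

Put $\bar D=\max\{1,D_a\}$, $Z=\sum_\tau(q_\tau-y)^2$ and $Y=E_a\min\{Z,\bar D\}$. Let $\tilde P$ follow $P_a$ as long as the partial sums of $Z$, including the current term, do not exceed $\bar D$. After that it uses sale probability $y$, ignoring the stock. Then
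$$\mathrm{KL}(\tilde P\|\nu_y)\lesssim Y,\qquad\mathrm{TV}(\tilde P,P_a)\le Y/\bar D.\tag{EC.9}$$
Let $M$ be a large constant.

**Case 1: $x_a\sqrt S\ge M$.** By Lemma EC.5(i), the event $\mathcal A=\{C-K/x_a\le N\le C\}$ has $P_a(\mathcal A)\ge3/4$ for a suitable $K$. On the other hand, $\nu_y(\mathcal A)\lesssim1/(x_a\sqrt S)$.

Either $Y\ge\bar D/4$, or $\tilde P(\mathcal A)\ge1/2$. In the second case
$$\mathrm{KL}(\tilde P\|\nu_y)\ge\tfrac12\log(1/\nu_y(\mathcal A))-\log2\ge\tfrac12\log(x_a\sqrt S)-K.$$
In both cases $Y\ge\gamma D_a-K$, with constants independent of $M$. By Lemma EC.4(iii), $E_a(Z-Z_0)\le\sum_\tau P_a(q_\tau<q_0)\lesssim1$. The claim follows for large $M$.

**Case 2: $x_a\sqrt S<M$.** Now $\bar D\asymp1$ and $D_a\asymp\pi_a$. By (EC.9) and the triangle inequality, $H^2(P_a,\nu_y)\lesssim Y$.

Put $s=1+|C-m_aS|/\sqrt S$. Hoeffding's inequality gives $D_as^2\lesssim1$. By Lemma EC.3(ii) and (iii), there is a constant $K_3\ge1$ with
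$$|E_aN-Sm_a|\le K\sqrt{SD_a}\le K_3\sqrt S/s.$$
If $y\le m_a-2K_3/(s\sqrt S)$, Lemma EC.2(ii) gives $H^2(P_a,\nu_y)\gtrsim s^{-2}\gtrsim D_a$. Otherwise Lemma EC.1(v) gives $H^2(P_a,\nu_y)\ge\nu_y(N>C)\gtrsim\pi_a$. So $Y\gtrsim D_a$.

It remains to show that $Z_0\gtrsim1$ whenever $Z_0\ne Z$. Let $\tau$ be the number of periods left when the sale probability first falls below $q_0$. If $\tau\ge\tau_0$, then $q_{\tau+1}\le m/2$. If $\tau<\tau_0$, the stock has just run out, so $q_{\tau+1}\le q_a(1,2)$. In both cases $q_0\le q_{\tau+1}\le m_a-\gamma$.

The first period has $q_S\ge m_a-K/\sqrt S$ by Lemma EC.4(iv). For large $S$, these two periods alone contribute $\gtrsim1$ to $Z_0$. Hence $\min\{Z_0,\bar D\}\gtrsim\min\{Z,\bar D\}$. □

### Proof of Lemma EC.7

Optimal prices are $O(S)$. By Lemma EC.1(ii), the likelihood ratio of a season under $\beta$ and $\hat\beta$ is therefore $\asymp1$. State $(1,1)$ follows $(1,2)$ with probability at least $1-q_{\max}$. It thus suffices to prove $P_a(c_2=1)\gtrsim\pi$ for all $a$. This is clear for bounded $S$, so let $S$ be large.

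Let $U$ be the uniform law on sales sequences of the first $S-2$ periods with exactly $C-1$ sales. Its sale probabilities are $y_\tau=(c_\tau-1)/(\tau-2)$. The chain rule and Jensen's inequality give
$$-\log P(\mathrm{Bin}(S-2,m)=C-1)=E_U\sum_{\tau\ge3}\mathrm{kl}(y_\tau,m),$$
$$-\log P_a(c_2=1)\le E_U\sum_{\tau\ge3}\mathrm{kl}(y_\tau,q_a(c_\tau,\tau)).$$
We show that the second right side exceeds the first by at most a constant.

By Hoeffding's inequality for sampling without replacement, $U(y_\tau<m+\delta/2)\lesssim e^{-\gamma\tau}$. Each term is $O(\tau)$ by Lemma EC.4(i). These events, and all bounded values of $\tau$, therefore contribute $O(1)$.

Now let $\tau$ be large and $y_\tau\ge m+\delta/2$, and write $q=q_a(c_\tau,\tau)$. Since $V_{a_l}(c_\tau,\tau-1)\le(\tau-1)\Psi(a_l)$, the difference $a_l-v_{a_l}(c_\tau,\tau)$ is at most the fluid gap at $(c_\tau-1,\tau-1)$. That gap is $O(e^{-\gamma\tau})$ by Lemma EC.3(iii). Together with Lemma EC.4(i) and (iii) and $n_a\le c_\tau$, this gives
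$$m-Ke^{-\gamma\tau}\le q\le y_\tau+K/\sqrt\tau.$$
If $q\le y_\tau$, then $\mathrm{kl}(y_\tau,q)\le\mathrm{kl}(y_\tau,m)+Ke^{-\gamma\tau}$. If $q>y_\tau$, then $\mathrm{kl}(y_\tau,q)\le K/\tau\le\mathrm{kl}(y_\tau,m)$. The excess is summable, so
$$P_a(c_2=1)\gtrsim P(\mathrm{Bin}(S-2,m)=C-1)\asymp P(\mathrm{Bin}(S,m)=C+1)\asymp\pi.$$
The last step holds because binomial probabilities decrease geometrically beyond $(m+\delta)S$. □
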